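# The complexity and the size of shared graph orderings for FBDDs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Free Binary Decision Diagrams (FBDDs) support efficient Boolean operations if all operands respect the same graph ordering. Sieling showed that optimizing the graph ordering for a single function has no polynomial time approximation scheme unless NP = P. In this paper, it is shown how far this hardness extends if one graph ordering has to serve an unbounded number of functions. If the functions are given by an FBDD of size $S$, the problem is NEXP-complete. For some $\delta>0$, and without any complexity assumption, its optimum cannot be estimated in polynomial time within a factor of $2^{S^\delta}$. If they are given by an Ordered Binary Decision Diagram (OBDD), the problem is $\Sigma_2^p$-complete and $\Sigma_2^p$-hard to approximate within $S^{1-\varepsilon}$. For such instances and $0<\alpha<1$, a graph ordering with performance ratio $S^\alpha$ may need $2^{S^{1-\alpha-\varepsilon}}$ nodes, while $2^{S^{1-\alpha}}+S$ nodes always suffice. Finally, we present a function of $N$ variables that has graph driven nondeterministic and parity FBDDs of linear size, but needs size $2^{\Omega(\sqrt N)}$ if the graph ordering has polynomial size.

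*Keywords:* Binary decision diagram; Read-once branching program; Graph ordering; Nonapproximability; Lower bound

## 1. Introduction

Binary Decision Diagrams (BDDs) are typically used to store many Boolean functions at once, for instance all outputs of a circuit. In order to combine and compare these functions efficiently, one makes all diagrams respect a common ordering. For the OBDDs of Bryant [7] this is a permutation of the variables. For the graph driven FBDDs of Sieling and Wegener [17] and Gergov and Meinel [9] it is a graph ordering, which may choose different permutations for different inputs. Sieling [15] proved that optimizing either kind of ordering for one function has no polynomial time approximation scheme unless NP = P. We show that the two kinds behave very differently for many functions.

We first give the necessary definitions. A BDD is a directed acyclic graph with terminal nodes 0 and 1. Every internal node tests a variable and has a 0-successor and a 1-successor. An input selects from each node $v$ a computation path to a terminal node, which defines a function $f_v$. A BDD for $F=(f_1,\dots,f_m)$ has a pointer to a node for each $f_i$. It is an FBDD if no path tests a variable twice, and an OBDD if in addition all paths follow one variable ordering. The size $|H|$ of a diagram $H$ is its number of internal nodes.

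A *graph ordering* $G$ is a diagram with one source and one terminal node, in which every path between these two nodes tests each variable exactly once. The path for an input $a$ defines a linear order $<_a$ on the variables. An FBDD is *driven by* $G$, or is a $G$-FBDD, if for every $a$ the computation paths from all pointers are increasing with respect to $<_a$. Let $\operatorname{cost}(G,F)$ be the minimum size of a $G$-FBDD for $F$, and let $\operatorname{opt}(F)=\min_G\operatorname{cost}(G,F)$. The *performance ratio* of $G$ is $\operatorname{cost}(G,F)/\operatorname{opt}(F)$.

**Optimization of Shared Graph Orderings (OptSharedOrdering)**

*Instance:* Functions $F=(f_1,\dots,f_m)$ described by an FBDD of size $S$.

*Problem:* Compute a graph ordering $G$ that minimizes $\operatorname{cost}(G,F)$.

The decision variant asks whether $\operatorname{opt}(F)\le b$, where $b$ is given in binary. We speak of an *OBDD instance* if the given diagram is an OBDD.

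For $m=1$ this is the problem OptGraphOrdering of [15]. The reduction in that paper joins many functions into one by a switch of selector variables. Such a switch does not capture our problem, because a graph ordering may read the selector first and then treat each function separately. In the next two theorems $m$ is part of the instance.

**Theorem 1.** *The decision variant of OptSharedOrdering is NEXP-complete. There is a constant $\delta>0$ such that estimating $\operatorname{opt}(F)$ within a factor of $2^{S^\delta}$ is NEXP-hard. In particular, no polynomial time algorithm computes such an estimate.*

The instances behind Theorem 1 have an exponentially large optimum. The following theorem shows that even the search for diagrams of polynomial size is hard for the second level of the polynomial hierarchy.

**Theorem 2.** *Let $0<\varepsilon<1/2$.*

(a) *For OBDD instances the decision variant of OptSharedOrdering is $\Sigma_2^p$-complete, and estimating $\operatorname{opt}(F)$ within a factor of $S^{1-\varepsilon}$ is $\Sigma_2^p$-hard.*

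(b) *Given $s$ in unary and an FBDD of size at most $s$ for $F$, it is $\Sigma_2^p$-hard to distinguish $\operatorname{opt}(F)\le s$ from $\operatorname{opt}(F)\ge 2^{s^{1/2-\varepsilon}}$.*

The exponent in (a) is optimal, since the variable ordering of the instance has cost at most $S$. The difficulty remains if a graph ordering may be described by a circuit that computes the next variable from the partial assignment read so far.

**Corollary 3.** *Let $\varepsilon>0$. If a polynomial time algorithm with an NP oracle computes for each OBDD instance a circuit describing a graph ordering with performance ratio at most $S^{1-\varepsilon}$, then $\mathrm P^{\mathrm{NP}}=\Sigma_2^p$.*

For one function there is always an optimal graph ordering of polynomial size. For many functions, every good graph ordering may be too large to be written down as a graph. We obtain almost matching bounds in terms of both the performance ratio and the number of functions.

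**Theorem 4.** (a) *Let $\alpha,\varepsilon>0$ and $\alpha+\varepsilon<1$. There are OBDD instances of arbitrarily large size $S$ for which every graph ordering with performance ratio at most $S^\alpha$ has size at least $2^{S^{1-\alpha-\varepsilon}}$. For each constant performance ratio there are OBDD instances that require size $2^{\Omega(S)}$. Conversely, for every OBDD instance and every $\theta\ge1$, some graph ordering of size at most $2^{S/\theta}+S$ has performance ratio at most $\theta$.*

(b) *Fix $m\ge1$ and $0<\varepsilon<1$. For infinitely many $s$ there are $m$ functions that have FBDDs of size at most $s$ each under a common graph ordering, while every graph ordering of size less than $s^{(1-\varepsilon)m}$ has cost at least $2^{s^{\varepsilon/4}}$. Conversely, if $m$ FBDDs of size at most $s$ on $N$ variables, each for one function, have a common graph ordering, they have one of size at most $2N(s+1)^m$.*

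With nondeterminism, large graph orderings help even for a single function. The models are defined in Section 5.

**Theorem 5.** *There is a constant $c>0$ such that for infinitely many $N$ some function of $N$ variables has the following properties. It has a graph driven nondeterministic FBDD of size at most $5N$ with at most one accepting path for each input. If $|G|\le2^{c\sqrt N/\log N}$, every nondeterministic or parity FBDD for it that is driven by $G$ has size at least $2^{c\sqrt N}$.*

We compare these statements with earlier results. The decision variant of the variable ordering problem is NP-complete both for many functions (Tani et al. [19]) and for one function (Bollig and Wegener [5]). It is NP-hard to approximate within any constant factor [16]. If no common graph ordering is demanded, the decision variant of FBDD minimization lies in MA for any number of functions: one guesses a diagram and applies the equivalence test of Blum et al. [2]. The relation between FBDD minimization and the optimization of graph orderings is left open in [15]. Theorem 2 shows that for many functions the latter decision problem has no polynomial time many-one reduction to the former, unless the polynomial hierarchy collapses. We make no new hardness claim for $m=1$.

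The closest work on the existence of common graph orderings concerns nondeterministic diagrams. Brosenne et al. [6] characterized the diagrams that are driven by some graph ordering, and Bollig [3] showed that recognizing them is coNP-complete. There the diagram is given, whereas our lower bounds have to hold for all diagrams for the given functions. Bollig et al. [4] showed that a so-called well-structured graph driven diagram $H$ always has a graph ordering of size at most $2N|H|$. Hence Theorem 5 also separates well-structured from general graph driven diagrams.

Section 2 collects the basic tools. Theorems 1 and 2 and Corollary 3 are proven in Section 3, Theorem 4 in Section 4, and Theorem 5 in Section 5. The proofs of two technical lemmas are postponed to Section 6.

## 2. Preliminaries

Logarithms are to the base 2. An *estimate within a factor of* $\theta$ is a number between $\operatorname{opt}(F)$ and $\theta\operatorname{opt}(F)$. The variables of an instance are those occurring in it, so there are at most $S$ of them. Variables on which no function depends do not affect $\operatorname{opt}(F)$.

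A diagram is *reduced* if no node has two equal successors and no two nodes agree in their label and both successors. For fixed $G$ and $F$ the reduced $G$-FBDD is unique up to isomorphism and has minimum size [17].

All paths from the source of a graph ordering $G$ to a given node test the same set of variables. The partial assignment read along such a path is called a *prefix*. Given a prefix $\rho$ and a $G$-FBDD representing $f$, we follow the path from the pointer of $f$ as long as variables fixed by $\rho$ are tested. The node where we stop is the *cut node* of $f$ for $\rho$.

**Lemma 6.** *If $v$ is the cut node of $f$ for $\rho$, then no variable fixed by $\rho$ occurs at or below $v$, and $f_v=f|_\rho$.*

**Proof.** The node $v$ itself does not test a variable fixed by $\rho$. Suppose some path from $v$ reaches such a variable, and stop at the first one. Since the diagram is an FBDD, some input $a$ extending $\rho$ follows this path. The variables fixed by $\rho$ come first in $<_a$, so the computation path for $a$ is not increasing. This contradiction proves the first claim. The second follows because $f_v$ and $f$ agree on all extensions of $\rho$. □

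The next lemma extends the usual construction of a graph ordering from one FBDD [17]. We prove it in Section 6.

**Lemma 7.** *Let $H_1,\dots,H_k$ be $G$-FBDDs on $N\ge1$ variables with one pointer each. They are all driven by some graph ordering $G'$ with $|G'|+1\le 2N\prod_i(|H_i|+1)$.*

We need a function that forces one set of variables to be read essentially before another. It adapts the weighted sum function of Savický and Žák [14]. Let $K\ge7$ be a prime and put
$$r=\lceil2\sqrt K\rceil,\qquad R=K^{2r+3}=2^{O(\sqrt K\log K)}.$$
A *block* is a vector $A=(A_0,\dots,A_{K-1})$ of variables, indexed modulo $K$. For disjoint blocks $A$ and $B$ define
$$h(A)=\sum_j jA_j \bmod K,\qquad g(A,B)=B_{h(A)}.$$
If $A$ is read before $B$, the function $g(A,B)$ has an OBDD of size at most $2K^2$, which stores the partial sum. If $B$ is read first and stored completely, size $2K^22^K$ suffices.

By a theorem of Olson [12], the subset sums of more than $\sqrt{4K-3}$ distinct nonzero residues cover all residues modulo $K$. In particular this holds for any $r$ distinct nonzero residues.

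Fix a graph ordering and an input $a$. The *mark* of a block is its $(r+1)$-th last variable in $<_a$. We write $A\prec_a B$ if the mark of $A$ precedes the mark of $B$. This is a linear order on the blocks.

For a function $f$, let $f^A$ be the function of $A$ obtained by setting all other variables to 0. We say that a function $\varphi(A)$ *reveals* a word $\beta\in\{0,1\}^K$ if there are a set $U$ of $r$ nonzero residues, a residue $\sigma$, a word $\beta'$ at Hamming distance at most $r$ from $\beta$, and a constant or literal $\lambda$, such that
$$\varphi(A)=\beta'_{\sigma+h(A)}\oplus\lambda(A)\quad\text{for all $A$ that vanish outside $U$.}$$

**Lemma 8.** (i) *Each function $\varphi(A)$ reveals at most $R$ words.*

(ii) *Let $f=g(A,B)\oplus f'$, where $f'$ becomes a constant or a literal whenever all variables outside $A$ are fixed. Suppose $B\prec_a A$, and let $\rho$ be the prefix of $a$ that ends with the mark of $B$. Then $(f|_\rho)^A$ reveals the value of $B$ in $a$.*

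**Proof.** (i) There are at most $K^r\cdot K\cdot(2K+2)\le K^{r+3}$ choices of $(U,\sigma,\lambda)$. By Olson's theorem each choice, together with $\varphi$, determines all bits of $\beta'$. At most $K^r$ words lie within distance $r$ of $\beta'$.

(ii) The prefix leaves exactly $r$ variables of $B$ and at least $r+1$ variables of $A$ free. Let $U$ consist of $r$ nonzero indices of free variables of $A$, and let $\sigma$ be the contribution of the fixed variables to $h(A)$. Obtain $\beta'$ from the value of $B$ by setting the free positions to 0. Finally take $\lambda=(f'|_\rho)^A$. □

## 3. The complexity of optimizing shared graph orderings

Both reductions pass through an intermediate problem about directed graphs. A *precedence system* consists of

- a finite set of vertices, with disjoint nonempty subsets $\Gamma_1,\dots,\Gamma_k$ called *groups*, where $k\ge1$;
- *public* variables $y_1,\dots,y_n$ and *secret* variables $w_1,\dots,w_\ell$, where $n\ge0$ and $\ell\ge1$;
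- arcs between distinct vertices, each labeled by a literal of one of these variables.

Parallel arcs are allowed. An arc is *active* for $(y,w)$ if its label is true. A *plan* chooses a linear order on each group. It is *safe for* $y$ if, for every $w$, the active arcs and the chosen orders together contain no directed cycle.

We may also label an arc by a conjunction of literals. Such an arc abbreviates a path through new vertices outside the groups, with one literal on each arc. This does not change which plans are safe.

We now translate a precedence system into a tuple $F$ of functions. Let $M\ge2$ be an upper bound on the number of vertices, the number of arcs, and $n+\ell$. We use a prime $K\ge7$ and integers $q\ge K$ and $t\ge1$. Put $e=\lceil\log q\rceil$ and $d=M(t+6e)$. We require
$$2^{t+2}MR\le2^K, \tag{1}$$
$$Me(d+r+1)\le q, \tag{2}$$
and, if $n>0$, also $q=K$.

Every vertex gets its own block, which we denote by the same letter. There is also a vector $x=(x_0,\dots,x_{q-1})$ of control variables. By (2) we can choose $n+\ell e$ disjoint intervals of length $d+r+1$ in $x$, which we call *segments*. The parities of the first $n$ segments form the word $y(x)$. The parities of the others form $\ell$ binary numbers $\mathrm{ad}_1(x),\dots,\mathrm{ad}_\ell(x)$ of $e$ bits each. We set
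$$w_j(x)=x_{\mathrm{ad}_j(x)\bmod q}.$$
Pointer functions of this kind are a standard source of lower bounds for FBDDs, see [10].

A public literal "$y_j=c$" has one *test*, the function $[y_j(x)=c]$. A secret literal "$w_j=c$" has the $2^e\le2q$ tests
$$[\mathrm{ad}_j(x)=i\ \text{ and }\ x_{i\bmod q}=c],\qquad 0\le i<2^e.$$
A literal is true for $(y(x),w(x))$ iff one of its tests equals 1. Each test has an OBDD of size at most $2q$ for the natural order of $x$, since only the parity of the current segment must be stored. The tuple $F$ consists of the following functions.

1. For each arc $(A,B)$ and each test $\chi$ of its label, the function $\chi(x)\wedge g(A,B)$.
2. For each group $\Gamma_i$, the parity $p_i$ of all variables in $x$ and in the blocks of $\Gamma_i$.
3. If $n>0$, for each vertex $B$ the function $g(x,B)$. Here $x$ is regarded as a block.

The functions of one arc can share the diagram for $g(A,B)$, so they need at most $4q^2+2K^2\le6q^2$ nodes. The parities need at most $\sum_i2(q+|\Gamma_i|K)\le Mq^2$ nodes, and the functions of the third kind at most $2Mq^2$. Hence an FBDD for $F$ of size at most
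$$S_0=9Mq^2$$
can be constructed in time polynomial in $M$ and $q$. If $n=0$, we may instead read $x$ and then the blocks in one fixed order. This yields an OBDD of size at most $S_0+2MK^22^K$, in time polynomial in this bound.

The functions of the first kind enforce the active arcs. The parities are easy under every variable ordering, but the diagram for $p_i$ has to reproduce the order in which the graph ordering reads $\Gamma_i$. If this diagram is small, that order cannot be adapted to the secret variables. The following two lemmas make this precise.

**Lemma 9.** *Suppose that for each $y$ there is a safe plan $\pi_y$, such that the order of each group depends on at most $n'$ of the public variables. Then $\operatorname{opt}(F)\le2^{n'}S_0$.*

**Lemma 10.** *If $\operatorname{opt}(F)<2^t$, then for each $y$ there is a safe plan $\pi_y$. If $n>0$, these plans can be chosen such that each group receives at most $\operatorname{opt}(F)$ different orders.*

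**Proof of Lemma 9.** Let $G$ first read $x$. Then it reads the blocks in a linear order that extends $\pi_{y(x)}$ and the arcs active for $(y(x),w(x))$. Within $x$ and within each block it uses the natural order.

The diagrams of the first and third kind in the FBDD described above are driven by $G$, because a true test implies an active arc. For $p_i$ we store, while reading $x$, the total parity and the parities of the at most $n'$ segments that determine the order of $\Gamma_i$. Then we read the blocks of $\Gamma_i$ in that order. This takes at most $2^{n'}\cdot2(q+|\Gamma_i|K)$ nodes. □

Lemma 10 is proven in Section 6. We apply both lemmas to the following system.

Let $\psi(y,w)$ be a CNF formula with at least one clause, and let $1\le\kappa\le\ell$. Call $u\in\{0,1\}^\kappa$ *forbidden for* $y$ if $\psi(y,w)=1$ for some $w$ that begins with $u$. Let $\mu$ be $\kappa$ plus the number of clauses. The *cycle system* of $\psi$ has vertices $C_1,\dots,C_\mu$, where $C_{\mu+1}=C_1$, and groups $\{P_i,Q_i\}$ for $1\le i\le\kappa$. Its arcs are

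- $C_i\to P_i$ and $Q_i\to C_{i+1}$ with label $w_i$, for $i\le\kappa$;
- $C_i\to Q_i$ and $P_i\to C_{i+1}$ with label $\bar w_i$, for $i\le\kappa$;
- for each literal of the $j$-th clause, an arc $C_{\kappa+j}\to C_{\kappa+j+1}$ with this label.

We identify a plan with the word $u$ in which $u_i=1$ iff $P_i$ precedes $Q_i$. A directed cycle has to visit $C_1,\dots,C_\mu$ in turn. For $i\le\kappa$ it can pass from $C_i$ to $C_{i+1}$ iff $u_i=w_i$. It can pass the remaining stages iff $\psi(y,w)=1$. Therefore
$$u\text{ is safe for }y\iff u\text{ is not forbidden for }y. \tag{3}$$

For Theorem 1 we use the following result of Feige and Lovász [8].

**Theorem 11.** *Every language in NEXP has a polynomial time verifier of the following kind. On an input of length $\nu$ it draws $\omega\in\{0,1\}^{n'}$ uniformly, sends questions $\mathrm{ask}_1(\omega)$ and $\mathrm{ask}_2(\omega)$ to two noncommunicating provers, and receives two answers of a fixed polynomial length. If the input is in the language, some deterministic provers are always accepted. Otherwise any provers are accepted with probability at most $2^{-\nu}$.*

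**Proof of Theorem 1.** For an instance on $N$ variables we can guess a graph ordering in the form of a complete tree and an FBDD of size at most $\min\{b,m2^N\}$, and check them on all inputs. Hence the decision variant is in NEXP.

For hardness, fix an NEXP-complete language, its verifier, and an input of sufficiently large length $\nu$. The public word is $y=(\omega_1,\omega_2)$, so $n=2n'$. A word $u=(\omega'_1,a_1,\omega'_2,a_2)$ consists of two halves, each containing a random string and an answer. Let $\kappa$ be its length. We want $u$ to be forbidden for $y$ iff

- $(\omega'_1,\omega'_2)\ne(\omega_1,\omega_2)$, or
- the verifier rejects $(a_1,a_2)$ for some $\omega$ with $\mathrm{ask}_j(\omega)=\mathrm{ask}_j(\omega_j)$ for $j=1,2$.

This is an NP predicate, so the Cook–Levin construction gives a suitable formula $\psi$ in polynomial time.

We extend the cycle system of $\psi$ by vertices $P'_i,Q'_i$ for $i\le\kappa$. Those with $i\le\kappa/2$ form one new group $\Delta_1$, and the others form a new group $\Delta_2$. A plan now defines a second word $u'$, where $u'_i=1$ iff $P'_i$ precedes $Q'_i$. We add $\lceil\log(2\kappa+1)\rceil$ secret variables, which encode a number called the *mode*. All old arcs get the extra condition that the mode is 0. The new arcs are
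$$Q_i\to Q'_i,\quad P'_i\to P_i\quad\text{in mode }2i-1,\qquad P_i\to P'_i,\quad Q'_i\to Q_i\quad\text{in mode }2i.$$
In each of these modes a cycle must use both active arcs. So there is a cycle in mode $2i-1$ iff $(u_i,u'_i)=(1,0)$, and in mode $2i$ iff $(u_i,u'_i)=(0,1)$. In mode 0 no active arc meets the new groups. By (3), a plan is safe for $y$ iff $u'=u$ and $u$ is not forbidden for $y$.

Let $t=n'+\lfloor\nu/2\rfloor$. Choose the bound $M\ge t$ polynomial in $\nu$, and let $q=K$ be a prime between $M^4$ and $2M^4$. Then $d,r=O(M^2)$ and $\log R=O(M^2\log M)$, so (1) and (2) hold. The FBDD for $F$ is constructed in polynomial time.

Suppose that the input is in the language. For $y=(\omega_1,\omega_2)$ take $u=u'=(\omega_1,a_1,\omega_2,a_2)$, where $a_j$ is the answer of the $j$-th successful prover to $\mathrm{ask}_j(\omega_j)$. Within $\Delta_1$ and $\Delta_2$, arrange the pairs $\{P'_i,Q'_i\}$ by increasing $i$. This plan is safe, and the order of each group depends only on $\omega_1$ or only on $\omega_2$. Lemma 9 gives $\operatorname{opt}(F)\le2^{n'}S_0$.

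Now suppose that the input is not in the language, and assume $\operatorname{opt}(F)<2^t$. Take the plans $\pi_y$ from Lemma 10. Let $\Lambda_j(\omega)$ be the set of answers $a$ such that $(\omega,a)$ is the $j$-th half of the word $u$ of some $\pi_y$. These sets are nonempty. The order of $\Delta_j$ determines the $j$-th half of $u'=u$, so
$$\sum_\omega|\Lambda_j(\omega)|\le\operatorname{opt}(F)<2^{n'+\nu/2}.$$

We turn these lists into provers, as is customary for label cover [1]. Prover $j$ chooses $\omega_j$ uniformly among the strings that produce the question it has received. It returns a uniformly random element of $\Lambda_j(\omega_j)$. Each $\omega_j$ is then uniform on $\{0,1\}^{n'}$. The pair of answers in $\pi_{(\omega_1,\omega_2)}$ is accepted, because this plan is safe. The function $1/(\xi_1\xi_2)$ is convex for positive arguments, so the acceptance probability is at least
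$$\mathbb E\,\frac1{|\Lambda_1(\omega_1)|\,|\Lambda_2(\omega_2)|}\ \ge\ \frac1{\mathbb E|\Lambda_1(\omega_1)|\cdot\mathbb E|\Lambda_2(\omega_2)|}\ >\ 2^{-\nu}.$$
This contradicts Theorem 11. Hence $\operatorname{opt}(F)\ge2^t$.

The quotient of the two bounds is $2^{\lfloor\nu/2\rfloor}/S_0$. Since $S\le S_0\le\nu^{O(1)}$, it exceeds $2^{S^\delta}$ for some constant $\delta>0$. The last claim follows from $\mathrm P\ne\mathrm{NEXP}$, which holds by the time hierarchy theorem. □

**Proof of Theorem 2.** We first show that an FBDD $H$ is driven by some graph ordering iff the following greedy procedure succeeds on all inputs. This is a procedural counterpart of the characterization in [6].

The procedure keeps a current node for each pointer. An unread variable is *available* if it labels no proper descendant of a current node. The procedure reads the available variable with the least index and advances all current nodes labeled by it. It succeeds if it reads all variables.

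If it always succeeds, its choices form a graph ordering that drives $H$. Conversely, suppose that the diagrams at the current nodes are driven by a graph ordering of the unread variables. The first variable of that ordering is available by Lemma 6. After any available variable has been read, the new diagrams are driven by the ordering obtained by fixing this variable. By induction the procedure succeeds.

For an OBDD instance we have $\operatorname{opt}(F)\le S$. So we can guess an FBDD of size at most $\min\{b,S\}$, and verify for all inputs that it agrees with the instance and that the procedure succeeds. This proves membership in $\Sigma_2^p$.

Given $\psi(w)$ and $\kappa$, it is $\Sigma_2^p$-complete to decide whether some $u\in\{0,1\}^\kappa$ is not forbidden [18]. We use the cycle system of $\psi$, with $n=0$ and $M$ sufficiently large. For a prime $K$ to be chosen below, let $t=K-\lceil\log(4MR)\rceil$, and let $q\ge K$ be the least integer satisfying (2). Then (1) holds and $q=O(M^2K\log^2(MK))$. By (3) and Lemmas 9 and 10, positive instances give $\operatorname{opt}(F)\le S_0$, and negative instances give $\operatorname{opt}(F)\ge2^t$.

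For (a), fix an integer $C>10/\varepsilon$ and choose $K$ between $\lceil C\log M\rceil$ and twice this number. Then $R=M^{o(1)}$, $S_0\le M^6$ and $2^t\ge2^K/M^2$. The OBDD for $F$ has size $S\le\bar S:=M^22^K$, which is polynomial in $M$. Since $\bar S\ge M^C$,
$$2^t/S_0\ \ge\ \bar S/M^{10}\ >\ \bar S^{\,1-\varepsilon}\ \ge\ S^{1-\varepsilon}.$$

For (b), fix an integer $C>3/\varepsilon$ and choose $K$ between $M^C$ and $2M^C$. We output the FBDD for $F$ and $s=S_0\le K^{2+6/C}$. Then $s^{1/2-\varepsilon}\le K^{1-\varepsilon}\le K/2\le t$. □

For OBDD instances, the greedy procedure applied to an optimal diagram describes an optimal graph ordering by a circuit of polynomial size. Thus the circuits sought in Corollary 3 do exist.

**Proof of Corollary 3.** By Theorem 2(a) it suffices to compute $\operatorname{cost}(G,F)$ with an NP oracle, in time polynomial in this cost, the length of the instance and the size of the circuit for $G$.

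Say that a node $v$ *fits* $(f,\rho)$ if, for every input $a$ extending the prefix $\rho$, the computation path from $v$ avoids the variables of $\rho$, is increasing in $<_a$, and ends at $f(a)$. This is a coNP property.

We start with the two terminal nodes. As long as some $f$ in $F$ has no fitting node for the empty prefix, we do the following. Beginning with the empty prefix, we pass to a one-step extension without a fitting node for as long as there is one. Complete assignments are fitted by terminal nodes. So we stop at a prefix $\rho$, with next variable $\xi$, whose two extensions have fitting nodes $v_0$ and $v_1$. We have $v_0\ne v_1$, since otherwise this node would fit $(f,\rho)$. We add a $\xi$-node with successors $v_0$ and $v_1$. It fits $(f,\rho)$, so it is new, and the diagram remains reduced.

Let $H^*$ be the reduced $G$-FBDD for $F$. The diagram at the new node and the diagram at the cut node of $f$ for $\rho$ in $H^*$ are both reduced. Both represent $f|_\rho$ and are driven by the part of $G$ after $\rho$. Hence they are isomorphic. Different nodes of a reduced diagram have nonisomorphic subdiagrams, so at most $|H^*|$ nodes are added. At the end we have a $G$-FBDD for $F$, which therefore has size $\operatorname{cost}(G,F)$. □

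## 4. The size of good graph orderings

**Proof of Theorem 4.** We begin with the upper bounds. The one in (b) follows from Lemma 7. In (a), if $\operatorname{opt}(F)\ge S/\theta$, we use the variable ordering of the instance, which has at most $S$ nodes. Otherwise an optimal diagram tests fewer than $S/\theta$ variables. We fix all other variables to 0 in its graph ordering, unfold the result into a tree, and append one common chain for the other variables. This graph ordering drives the same diagram and has size at most $2^{S/\theta}+S$.

Both lower bounds use the following example. There are a block $T$ and, for $i\le m$ and $l\le L$, a block $P_{i,l}$ and a control variable $x_{i,l}$. For fixed $i$ and $x$, let the *chain* $B_0,\dots,B_L$ list first the blocks $P_{i,l}$ with $x_{i,l}=1$, then $T$, and then the blocks $P_{i,l}$ with $x_{i,l}=0$. Both parts are sorted by $l$. We define
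$$f_i=g(B_0,B_1)\oplus\dots\oplus g(B_{L-1},B_L).$$

Consider the graph ordering that reads $x$, then all blocks with $x_{i,l}=1$, then $T$, and then the remaining blocks, each part in lexicographic order. A diagram for $f_i$ first reads its $L$ control variables. Then it runs through the chain and stores the value of $h$ for the previous block, the partial sum for the current block, and one parity bit. Its size is at most
$$s=3(L+1)2^LK^3.$$

Now let $G$ be any graph ordering and let $H$ be a $G$-FBDD for $F$. The *pattern* of an input $a$ is the word in $\{0,1\}^{mL}$ whose bit $(i,l)$ is 1 iff $P_{i,l}\prec_aT$. It is determined by the set of variables tested before the mark of $T$, and hence by a node of $G$. So there are at most $|G|$ patterns.

Let $a(x,\beta)$ be the input with control part $x$ in which every block has the value $\beta\in\{0,1\}^K$. Call $i$ *wrong* for this input if its pattern differs from $x$ in some bit $(i,l)$. In that case the chain of $f_i$ has consecutive blocks $A,B$ with $B\prec_aA$. Let $\rho$ be the prefix ending with the mark of $B$, and let $v$ be the cut node of $f_i$ for $\rho$. Apart from $g(A,B)$, at most one term of $f_i|_x$ involves $A$, and it has $A$ as its second argument. Lemmas 6 and 8(ii) therefore show that
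$$(f_v|_x)^A\ \text{ reveals }\ \beta. \tag{4}$$

For (b), suppose $|G|<2^{mL}$ and choose an $x$ that is not a pattern. For every $\beta$ some $i$ is wrong. There are at most $(|H|+2)(mL+1)$ pairs $(v,A)$, so (4) and Lemma 8(i) give
$$(|H|+2)(mL+1)R\ge2^K.$$
Take $L=\lceil(7/(2\varepsilon)-3)\log K\rceil$ and let $K$ grow. Then $s=K^{7/(2\varepsilon)+o(1)}$. Hence $s^{1-\varepsilon}\le2^L$ and $s^{\varepsilon/4}=K^{7/8+o(1)}$, while $|H|\ge2^{K-o(K)}$. This proves (b).

For (a), let $L=1$ and drop the index $l$. Then $f_i$ equals $g(P_i,T)$ if $x_i=1$, and $g(T,P_i)$ otherwise. We have $\operatorname{opt}(F)\le12mK^3$. The variable ordering $x,T,P_1,\dots,P_m$ gives an OBDD instance of size $m\le S\le3mK^22^K$.

Suppose $|G|<2^{m/8}$. By Hoeffding's inequality, a random $x$ has distance less than $m/4$ from a given pattern with probability at most $\exp(-m/8)$. So we can fix an $x$ at distance at least $m/4$ from all patterns. Then there are at least $m2^K/4$ pairs $(\beta,i)$ such that $i$ is wrong for $a(x,\beta)$.

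For such a pair, the node $v$ in (4) satisfies $f_v|_x=g(A,B)|_\rho$ with $\{A,B\}=\{P_i,T\}$. By Olson's theorem, each of the $r\ge2$ free variables of $B$ can be addressed. So this function depends essentially on a variable of $A$ and on a variable of $B$. Consequently $v$ is internal and determines $i$, and hence also $A$. By Lemma 8(i), each node belongs to at most $R$ pairs. We conclude that
$$|G|<2^{m/8}\quad\Longrightarrow\quad\frac{\operatorname{cost}(G,F)}{\operatorname{opt}(F)}\ \ge\ \frac{2^K}{48K^3R}\ =\ 2^{K-o(K)}. \tag{5}$$

For a constant performance ratio, we fix a sufficiently large $K$ and let $m$ grow. Then $m=\Omega(S)$, as required. For the ratio $S^\alpha$, put $\gamma=\alpha+\varepsilon/2$ and $m=\lceil2^{K(1-\gamma)/\gamma}\rceil$, and let $K$ grow. Then $S\le2^{K/\gamma+o(K)}$. For large $K$ the bound in (5) exceeds $S^\alpha$, and $m/8\ge S^{1-\alpha-\varepsilon}$. □

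## 5. Graph orderings for nondeterministic FBDDs

A *nondeterministic FBDD* may have several start nodes, and its internal nodes may have any number of outgoing 0-edges and 1-edges. No path tests a variable twice. It accepts an input if some computation path reaches the terminal node 1. A *parity FBDD* has the same form and accepts if the number of such paths is odd. The diagram is driven by $G$ if all computation paths for each input $a$ are increasing in $<_a$. It is *graph driven* if it is driven by some graph ordering.

**Proof of Theorem 5.** Let $q=2^e$ be large, and put $d=\lfloor q/e\rfloor-1$ and $n=4q$. The variables are $x=(x_0,\dots,x_{q-1})$ and the entries of an $n\times n$ matrix $Z$, so $N=q+16q^2$. The parities of $e$ disjoint intervals of length $d+1$ in $x$ form a number $\mathrm{ad}(x)$. Let $w(x)=x_{\mathrm{ad}(x)}$. Let $\mathrm{ROW}(Z)$ test whether each row contains exactly one 1, and let $\mathrm{COL}(Z)$ do the same for the columns. Define
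$$f(x,Z)=\begin{cases}\mathrm{ROW}(Z)&\text{if }w(x)=1,\\ \mathrm{COL}(Z)&\text{if }w(x)=0.\end{cases}$$

For the upper bound we use one start node for each of the $2q$ tests $[\mathrm{ad}(x)=i\text{ and }x_i=c]$. Exactly one test succeeds. It leads to a rowwise OBDD for ROW if $c=1$, and to a columnwise OBDD for COL if $c=0$. The size is at most $4q^2+4n^2\le5N$. The diagram is driven by the graph ordering that reads $x$ and then reads $Z$ rowwise or columnwise, according to $w(x)$.

For the lower bound, let $\gamma=|G|+1\le2^{d/3}$, and let $H$ be a nondeterministic or parity FBDD for $f$ that is driven by $G$. It suffices to show $|H|\ge2^{q/2}$. For a permutation matrix $Z$, let $v(x,Z)$ be the node of $G$ reached immediately after $n/2$ ones of $Z$ have been read.

Fix $Z$. There are $2^d$ paths from the source of $G$ that are consistent with $Z$ and end immediately after the $d$-th test of an $x$-variable. We classify them by their end node, by the partial parities of the $e$ intervals, and by the node reached after $n/2$ ones of $Z$ if there is one. There are at most $\gamma q(\gamma+1)<2^d$ classes. So two different paths lie in the same class. They test the same variables and differ in some $x_j$.

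Every interval still contains an unread variable. Hence one assignment to the unread $x$-variables gives $\mathrm{ad}(x)=j$ for both paths. We obtain $x^0$ and $x^1$ with
$$w(x^0)=0,\qquad w(x^1)=1,\qquad v(x^0,Z)=v(x^1,Z).$$

The same triple $(x^0,x^1,v)$ arises for at least $n!/(4^q\gamma)$ permutation matrices. Let $Y$ be the set of variables tested before $v$. We now count as in the classical lower bound for permutation matrices [11]. For each of these matrices, consider the set $I$ of rows and the set $J$ of columns of its $n/2$ ones in $Y$. A pair $(I,J)$ belongs to at most $((n/2)!)^2$ matrices. So there are at least
$$\binom n{n/2}\Big/(4^q\gamma)\ \ge\ \frac{4^q}{(4q+1)\gamma}$$
different pairs. Hence there are $t\ge2^q/\sqrt{(4q+1)\gamma}$ matrices $Z^1,\dots,Z^t$ with distinct sets $I$ or with distinct sets $J$. Put $a^i=(x^1,Z^i)$ in the first case and $a^i=(x^0,Z^i)$ in the second.

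Let $a^{ij}$ agree with $a^i$ on $Y$ and with $a^j$ outside $Y$. Then $f(a^{ij})=1$ iff $i=j$. The path of $G$ for $a^{ij}$ reads $Y$ first. So each accepting path in $H$ splits at its first node that does not test a variable of $Y$. The first part depends only on $a^i$ and the second only on $a^j$, and any two such parts that meet in a node form an accepting path.

Thus the $t\times t$ identity matrix is a product of two matrices with inner dimension at most $|H|+1$, over the Boolean semiring or over $\mathrm{GF}(2)$, respectively. In both cases $|H|+1\ge t>2^{q/2}+1$. □

## 6. Proof of Lemmas 7 and 10

**Proof of Lemma 7.** We identify the two terminal nodes of each $H_i$. A *state* is a tuple $(v_1,\dots,v_k)$ that consists of the cut nodes of $H_1,\dots,H_k$ for some prefix of $G$. For a state $\tau$, let $V(\tau)$ be the set of variables occurring at or below its components.

Let $\tau$ be a state whose components are not all terminal. Choose a longest prefix $\rho$ that yields $\tau$, and let $\xi$ be the next variable of $G$. By maximality $\xi$ labels some component of $\tau$. Extending $\rho$ by $\xi=c$ yields a state $\tau_c$. By Lemma 6, it arises from $\tau$ by advancing exactly the components labeled by $\xi$ along their $c$-edges, and $V(\tau_c)\subseteq V(\tau)\setminus\{\xi\}$.

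In $G'$ the state $\tau$ is a node labeled by $\xi$. Its $c$-edge leads to $\tau_c$ through a chain that tests the variables in $V(\tau)\setminus(V(\tau_c)\cup\{\xi\})$ and ignores their values. The state $\tau^*$ of the empty prefix is preceded by such a chain for the variables outside $V(\tau^*)$. The state consisting of terminal nodes is the terminal node of $G'$. Unreachable nodes are deleted.

Every path through $G'$ tests each variable exactly once. Along the path for an input, the $i$-th component runs through the computation path in $H_i$ and advances exactly when its variable is tested. Hence $G'$ drives $H_i$. With $\Pi=\prod_i(|H_i|+1)$, the number of all nodes of $G'$ is at most $N+1+(\Pi-1)(2N-1)\le2N\Pi$. □

**Proof of Lemma 10.** Let $H$ be a $G$-FBDD for $F$ with $|H|=\operatorname{opt}(F)<2^t$. We first fix the blocks so that $G$ respects all active arcs. Then we find, for each $y$, inputs that share one plan but realize every secret word. Finally we count the orders of each group.

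*Step 1: Fixing the blocks.* For each node $v$ of $H$ and each vertex $A$, let
$$\varphi_{v,A}=\bigvee_{x\in\{0,1\}^q}(f_v|_x)^A.$$
If $n>0$, let $\varphi_v$ be the function of the block $x$ obtained from $f_v$ by setting all other variables to 0. Altogether these are at most $(|H|+2)(M+1)<2^{t+2}M$ functions. By (1) and Lemma 8(i), some word $\beta$ is revealed by none of them. Let $z$ assign $\beta$ to the block of every vertex.

Consider any input $a=(x,z)$ and an arc $(A,B)$ that is active for $(y(x),w(x))$. We claim that $A\prec_aB$. Otherwise let $\rho$ be the prefix ending with the mark of $B$. Choose a test $\chi$ of the label with $\chi(x)=1$, and let $v$ be the cut node of $\chi\wedge g(A,B)$ for $\rho$. By Lemma 6, each assignment to the control variables turns $f_v$ into 0 or into $g(A,B)|_\rho$, and the assignment $x$ gives the latter. So $\varphi_{v,A}=(g(A,B)|_\rho)^A$. This function reveals $\beta$ by Lemma 8(ii), a contradiction.

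If $n>0$, the same argument applied to $g(x,B)$ and $\varphi_v$ shows that
$$x\prec_aB\quad\text{for every vertex }B. \tag{6}$$

Let $\pi(x)$ be the plan obtained by restricting $\prec_{(x,z)}$ to the groups. The linear order $\prec_{(x,z)}$ extends both $\pi(x)$ and the arcs active for $(y(x),w(x))$. So together they contain no cycle.

*Step 2: Finding safe plans.* Apply Lemma 7 to the subdiagrams of $H$ for $p_1,\dots,p_k$. By (2) we have $M\le q$, so there are at most $q+MK\le2q^2$ variables. The resulting graph ordering $G'$ has at most $4q^22^{tM}$ nodes, including the terminal node.

Every computation path for the parity $p_i$ tests all variables of $x$ and of the blocks in $\Gamma_i$. Hence $G$ and $G'$ order these variables in the same way on every input. In particular, $\pi(x)$ can be read off from $G'$.

There are $2^d$ paths from the source of $G'$ that are consistent with $z$ and end immediately after the $d$-th test of a control variable. Call two of them equivalent if

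- they end at the same node,
- they give the same partial parity to every segment, and
- the vertices whose marks they pass, with respect to $G'$, occur in the same order.

The end node determines which vertices have had their marks passed. So the number of classes is at most
$$4q^22^{tM}\cdot2^{Me}\cdot M!\ \le\ 2^{tM+4Me}.$$
Since $d=M(t+6e)$, some class $\mathcal C$ contains at least $2^{2Me}$ paths. They assign distinct values to the same set of $d$ control variables.

By Sauer's lemma [13], a subset of $\{0,1\}^d$ with more than $\sum_{j<\ell}\binom dj$ elements takes all $2^\ell$ values on some $\ell$ coordinates. Here $\sum_{j<\ell}\binom dj\le(d+1)^\ell\le2^{Me}$. Hence there are variables $x_{j_1},\dots,x_{j_\ell}$ that take all $2^\ell$ values on the paths in $\mathcal C$.

Now fix $y$. The conditions $y(x)=y$ and $\mathrm{ad}_i(x)=j_i$ for $i\le\ell$ prescribe a parity for each segment. We continue from the common end node of $\mathcal C$ to the terminal node of $G'$, using $z$ for the blocks of the vertices. The first variable that we meet in a segment gets the value that establishes the prescribed parity. All other control variables on this continuation get the value 0. This is possible because every segment still has at least $r+1$ unread variables. Moreover, each control variable with value 1 is followed by at least $r$ further control variables. So the last $r$ control variables have the value 0.

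The continuation is the same for all paths in $\mathcal C$. The resulting inputs therefore have the same plan, which we call $\pi_y$. They all satisfy $y(x)=y$, and $w(x)=(x_{j_1},\dots,x_{j_\ell})$ ranges over all of $\{0,1\}^\ell$. By Step 1, $\pi_y$ is safe for $y$. Let $a_y$ be one of these inputs.

*Step 3: Counting orders.* Let $n>0$ and fix a group $\Gamma_i$. Let $v_y$ be the cut node of $p_i$ in $H$ for the prefix of $a_y$ in $G$ that ends with the mark of the block $x$. By (6), the computation path for $a_y$ from $v_y$ contains the last $r+1$ variables of every block in $\Gamma_i$. So $v_y$ is internal, and this path determines the order of $\Gamma_i$ in $\pi_y$.

The graph orderings $G$ and $G'$ agree on the order of the control variables. By Step 2, all control variables on the path from $v_y$ therefore have the value 0. Thus it is the computation path from $v_y$ for the input $(0,z)$, and it depends only on $v_y$. Consequently the plans $\pi_y$ give at most $|H|=\operatorname{opt}(F)$ different orders to $\Gamma_i$. □

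## 7. Conclusion and open problems

Passing from one function to many leaves the variable ordering problem NP-complete. For graph orderings it raises the complexity to $\Sigma_2^p$ if the functions are given by an OBDD, and to NEXP if they are given by an FBDD. In the latter case nonapproximability holds without any complexity assumption. For OBDD instances we have also determined, up to an arbitrarily small loss in the exponent, how large a graph ordering must be to guarantee a polynomial performance ratio.

Our reductions use a growing number of functions. It remains open whether NEXP-hardness already holds for two functions given by an FBDD. We also do not know the best exponent $\delta$ in Theorem 1, or whether the exponent $1/2$ in Theorem 2(b) can be replaced by 1.

## References

[1] S. Arora, L. Babai, J. Stern, Z. Sweedyk, The hardness of approximate optima in lattices, codes, and systems of linear equations, J. Comput. System Sci. 54 (1997) 317–331.

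[2] M. Blum, A.K. Chandra, M.N. Wegman, Equivalence of free Boolean graphs can be decided probabilistically in polynomial time, Inform. Process. Lett. 10 (1980) 80–82.

[3] B. Bollig, Complexity theoretical results on nondeterministic graph-driven read-once branching programs, RAIRO Theor. Inform. Appl. 37 (2003) 51–66.

[4] B. Bollig, S. Waack, P. Woelfel, Parity graph-driven read-once branching programs and an exponential lower bound for integer multiplication, Theoret. Comput. Sci. 362 (2006) 86–99.

[5] B. Bollig, I. Wegener, Improving the variable ordering of OBDDs is NP-complete, IEEE Trans. Comput. 45 (1996) 993–1002.

[6] H. Brosenne, M. Homeister, S. Waack, Lower bounds for general graph-driven read-once parity branching programs, in: Mathematical Foundations of Computer Science 2003, Lecture Notes in Computer Science, Vol. 2747, Springer, Berlin, 2003.

[7] R.E. Bryant, Graph-based algorithms for Boolean function manipulation, IEEE Trans. Comput. 35 (1986) 677–691.

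[8] U. Feige, L. Lovász, Two-prover one-round proof systems: their power and their problems, in: Proceedings of 24th Symposium on Theory of Computing, 1992, pp. 733–744.

[9] J. Gergov, C. Meinel, Efficient Boolean manipulation with OBDD's can be extended to FBDD's, IEEE Trans. Comput. 43 (1994) 1197–1209.

[10] S. Jukna, A. Razborov, P. Savický, I. Wegener, On P versus NP ∩ co-NP for decision trees and read-once branching programs, Comput. Complexity 8 (1999) 357–370.

[11] M. Krause, C. Meinel, S. Waack, Separating the eraser Turing machine classes $L_e$, $NL_e$, co-$NL_e$ and $P_e$, Theoret. Comput. Sci. 86 (1991) 267–275.

[12] J.E. Olson, An addition theorem modulo $p$, J. Combin. Theory 5 (1968) 45–52.

[13] N. Sauer, On the density of families of sets, J. Combin. Theory Ser. A 13 (1972) 145–147.

[14] P. Savický, S. Žák, A read-once lower bound and a $(1,+k)$-hierarchy for branching programs, Theoret. Comput. Sci. 238 (2000) 347–362.

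[15] D. Sieling, The complexity of minimizing and learning OBDDs and FBDDs, Discrete Appl. Math. 122 (2002) 263–282.

[16] D. Sieling, The nonapproximability of OBDD minimization, Inform. and Comput. 172 (2002) 103–138.

[17] D. Sieling, I. Wegener, Graph driven BDDs—a new data structure for Boolean functions, Theoret. Comput. Sci. 141 (1995) 283–310.

[18] L.J. Stockmeyer, The polynomial-time hierarchy, Theoret. Comput. Sci. 3 (1976) 1–22.

[19] S. Tani, K. Hamaguchi, S. Yajima, The complexity of the optimal variable ordering problems of shared binary decision diagrams, in: Proceedings of Fourth International Symposium on Algorithms and Computation, Lecture Notes in Computer Science, Vol. 762, Springer, Berlin, 1993, pp. 389–398.
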